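# The Identification Capacity of Two Proxies for Latent Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Virk, Mazaheri and Wu (2026) recover $k$ latent treatment effects from four observable moment matrices, provided that each of two proxies has dimension at least $k$. We determine how far this requirement can be lowered. For proxy dimensions $d_x,d_z\ge2$, the same matrices determine almost every $k$-class model up to finitely many alternatives if and only if

$$k\le K=\min\Big\{2d_z-1,\ \frac{3d_x-1}{2},\ \frac{4d_xd_z}{d_x+2d_z+1}\Big\}.$$

For $k\le K-1$ the model is almost always unique and estimable at rate $n^{-1/2}$. For $k>K$ even the average treatment effect is almost never identified. With categorical proxies and a binary outcome, the matrices encode the whole observed law, so this limit binds every method. In particular, two $d$-level proxies generically identify exactly $\lfloor(4d-2)/3\rfloor$ classes. The proof turns the Jacobian of the model into an interpolation problem for vector bundles on an elliptic curve.

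## 1 Introduction

*An old counting problem.* Ledermann (1937) asked how many hidden factors a battery of tests can support, and he answered by comparing unknowns with equations. Such counts can mislead. Goodman (1974) found that three latent classes are not identified by four binary items, although there are fourteen parameters and fifteen free probabilities. Kruskal (1977) supplied a reliable sufficient condition in terms of ranks. Deciding what happens between the rank condition and the count has remained a problem to be solved model by model.

Causal inference with proxies has mostly worked under the rank condition. Mazaheri, Squires and Uhler (2025) identified the Mixture of Treatment Effects (MTE) across $k$ hidden classes from two proxies of rank $k$. Virk, Mazaheri and Wu (2026) showed that these effects are the eigenvalues of a difference of two operators, one for each treatment arm. Their Proxy Richness assumption requires $k\le\min(d_x,d_z)$.

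Their operators are computed separately, and the eigenbasis they share serves to pair treated with untreated means. We observe that sharing a basis is also a strong constraint. It can single out the latent classes when neither arm has enough rank to define its operator. We compute exactly how many classes it can single out.

**Contributions.** **First**, we prove a lower bound: beyond $K$ classes, almost every model lies on a curve of models with the same moments and different average treatment effects (ATEs).

**Second**, we prove that this bound is attained for local identification at every pair $(d_x,d_z)$, with no exceptional dimensions.

**Third**, we prove global uniqueness for all $k\le K-1$, and for all $k\le K$ when the proxies have equal dimension:

| Levels per proxy (the limit under Proxy Richness) | 5 | 8 | 11 | 20 | 50 |
|---|---|---|---|---|---|
| Largest generically identified number of classes | 6 | 10 | 14 | 26 | 66 |

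**Lastly**, we show that the $n^{-1/2}$ rate persists in the enlarged range.

## 2 Related Work

**Proxy Identification with a Discrete Confounder.** Kuroki and Pearl (2014) and Miao, Geng and Tchetgen Tchetgen (2018) use proxies with at least as many levels as the confounder, as do the two papers above. Guo, Ogburn and Shpitser (2026) note that Kruskal's theorem permits smaller proxies when the outcome has many levels. With a binary outcome, or with outcome means alone, Kruskal's condition within an arm reduces to full rank of both proxies. Our notion of generic identification follows Allman, Matias and Rhodes (2009).

**Coupled Tensor Decompositions.** The two arms are tensors with one common factor. Sørensen and De Lathauwer (2015) established that such coupling relaxes uniqueness conditions. When $d_x\ge k$, our problem is a structured factorization with a full-rank factor, of the kind treated by Domanov and De Lathauwer (2016), and we claim no novelty for uniqueness in that case. The main work here concerns $k>\max(d_x,d_z)$, where we know of no earlier sharp threshold.

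**Algebraic Methods.** We use Gale duality (see Eisenbud and Popescu, 2000) and the theory of bundles on elliptic curves (Atiyah, 1957; Tu, 1993). Placing interpolation points on a curve is a standard device, which Huizenga (2013) applies to vector bundles. Passing from tangent spaces to uniqueness is in the spirit of Chiantini and Ottaviani (2012).

## 3 Preliminaries

We observe a treatment $T\in\{0,1\}$, an outcome $Y$, and proxies $X\in\mathbb R^{d_x}$ and $Z\in\mathbb R^{d_z}$, where $d_x,d_z\ge2$. Both dimensions count a constant coordinate $X_1=Z_1=1$. The confounder $U$ takes $k$ values, and $k$ is known.

### 3.1 Causal Assumptions

We keep the causal model of Virk et al. and drop their rank assumption.

**Assumption 1 (Proxy Structure).** $Z\perp(X,Y)\mid(T,U)$ and $X\perp(Y,T)\mid U$. Also $Y=Y^{(T)}$, and $Y^{(t)}\perp T\mid U$ for both $t$.

### 3.2 The Moment Map

The parameter $\theta$ consists of

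$$b_u=\mathbb E[X\mid U=u],\qquad \mu_{tu}=\mathbb E[Y^{(t)}\mid U=u],\qquad c_{tu}=\mathbb E[Z\,\mathbf 1\{T=t,U=u\}].$$

The first coordinate of $b_u$ is the *anchor* $1$. That of $c_{tu}$ is $\pi_{tu}=\Pr(T=t,U=u)$. The MTE puts mass $\pi_{0u}+\pi_{1u}$ at $\tau(u)=\mu_{1u}-\mu_{0u}$, and the ATE is its mean. Assumption 1 gives

$$\mathbb E[ZX^\top\mathbf 1\{T=t\}]=\sum_u c_{tu}b_u^\top,\qquad \mathbb E[YZX^\top\mathbf 1\{T=t\}]=\sum_u\mu_{tu}c_{tu}b_u^\top .$$

Write $\Phi(\theta)$ for these four matrices. They are the matrices $\mathbf M_{ZX|t}$ and $\mathbf M_{ZXY|t}$ of Virk et al., multiplied by $\Pr(T=t)$. "Almost every" refers to Lebesgue measure on the parameters with $\sum\pi_{tu}=1$.

In the *categorical model*, $Y$ is binary and the proxies have $d_x$ and $d_z$ levels. Each proxy is coded by the constant and the indicators of all levels but one. Then $\Phi(\theta)$ determines the law of $(Z,X,T,Y)$, and the parameters with strictly positive probabilities form an open set.

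## 4 The Limit of Identification

Each term of $K$ comes from an obstruction. If $k\ge2d_z$, the reference proxy $Z$ is too small, however large $X$ is. If $2k\ge3d_x$, the target proxy $X$ is too small, however large $Z$ is. The last term compares $k(d_x+2d_z+1)$ unknowns with $4d_xd_z$ moments. One might hope that the resulting ambiguity affects only nuisance parameters, but it reaches the ATE.

**Theorem 4.1 (Loss of the Average Effect).** *Let $k>K$. Through almost every $\theta$ passes a smooth curve on which $\Phi$ is constant and the ATE has nonzero derivative. In the categorical model these parameters have the same observed law. Hence no estimator of the ATE or the MTE is consistent throughout a neighborhood of $\theta$.*

## 5 Identification Beyond Full Rank

### 5.1 Local Identification

**Theorem 5.1 (Exact Capacity).** *Let $k\le K$. For almost every $\theta$, the Jacobian of $\Phi$ at $\theta$ is injective, and only finitely many $\theta'$ satisfy $\Phi(\theta')=\Phi(\theta)$.*

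It suffices to find one complex parameter with injective Jacobian. We place the pairs $(\mu_{0u},\mu_{1u})$ on an elliptic curve. A null vector of the Jacobian then becomes a map of vector bundles with prescribed left and right null vectors at $k$ points. We move the right null vectors into a single line subbundle, after which a comparison of slopes forces the map to vanish. The slope inequality is exactly the parameter count.

### 5.2 Global Identification

Define

$$K^-=\min\Big\{2d_z-2,\ \frac{3d_x-2}{2},\ \frac{2d_x(2d_z-1)}{d_x+2d_z}\Big\}\le K .$$

**Theorem 5.2 (Unique Recovery).** *Let $k\le K^-$, which holds whenever $k\le K-1$. For almost every $\theta$, each $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ is a relabeling of $\theta$. Thus the latent effects, their weights and the proxy features are identified.*

**Corollary 5.3 (The Four-Thirds Law).** *Let $d_x=d_z=d$. If $3k\le4d-2$, almost every model is identified by $\Phi$. Otherwise the ATE is not identified by $\Phi$ at almost any model.*

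**Remark 1 (Exceptional Models).** The null set cannot be removed. Suppose that $\mu_{1u}=\rho\mu_{0u}$ for a fixed $\rho\ne0$ and that $k>d_x$. In the notation of the appendix, $\Pi_0$ generically has codimension below $d_x$. Some nonzero variation of $(b_1,\mu_{01})$ therefore has $\zeta_{01}\in\Pi_0$, and hence $\zeta_{11}\in\Pi_1$. A variation of the $c_{tu}$ cancels it. So the class parameters are generically unidentified within this constant-risk-ratio submodel.

## 6 Finite-Sample Estimation

Let $\widehat\Phi$ be the sample version of $\Phi$ from $n$ independent observations. Let $\widehat\theta$ minimize $\|\Phi(\cdot)-\widehat\Phi\|$ over a compact parameter set containing $\theta$.

**Theorem 6.1 (Parametric Rate).** *Let $k\le K^-$, and let $X,Y,Z$ be bounded. For almost every $\theta$ there is a constant $C$, independent of $n$ and $\eta$, such that with probability at least $1-\eta$, after relabeling,*

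$$\|\widehat\theta-\theta\|\le C\sqrt{\log(8d_xd_z/\eta)/n}.$$

The effects and weights are linear in $\theta$ and inherit this rate. For $k>\min(d_x,d_z)$, the singular-value margin in the bounds of Virk et al. is zero. A positive margin is thus unnecessary for root-$n$ recovery.

## 7 Discussion and Future Directions

The second treatment arm supplies identifying information as well as a contrast. With equal proxies it raises the number of recoverable classes by about a third, and in the categorical model no method can do better.

Two questions remain. When $K^-<\lfloor K\rfloor$, we prove only finiteness at the single value $k=\lfloor K\rfloor$. Also, our estimator solves a nonconvex problem and its constant depends on $\theta$. We do not know how much of the new range a polynomial-time spectral algorithm can reach.

## Appendix: Proofs and Auxiliary Lemmas

We work over $\mathbb C$, and *general* means outside a proper algebraic subset. The properties we prove are invariant under a common scaling of the $c_{tu}$. So if they hold for general $\theta$, they hold for almost every real normalized $\theta$.

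Put $p=d_x$. We allow $c_{tu}\in\mathbb C^{q_t}$ with $q_t\ge1$ and $|q_0-q_1|\le1$, and call $(p,q_0,q_1,k)$ a *format*. Write $y(x)=(1,x)$, $\mu_u=(\mu_{0u},\mu_{1u})$, $c_u=(c_{0u},c_{1u})$, and

$$w_u=\big(y(\mu_{0u})\otimes c_{0u},\ y(\mu_{1u})\otimes c_{1u}\big),\qquad W=\operatorname{span}_u w_u,\qquad \Pi_t=\operatorname{span}_u\, b_u\otimes y(\mu_{tu}).$$

Then $\Phi=\sum_ub_u\otimes w_u$. Dots denote variations, and $\zeta_{tu}=\dot b_u\otimes y(\mu_{tu})+\dot\mu_{tu}\,b_u\otimes(0,1)$. A variation is *null* if

$$\sum_u(\dot b_u\otimes w_u+b_u\otimes\dot w_u)=0,\tag{1}$$

or equivalently if

$$\sum_u\big(\zeta_{tu}\otimes c_{tu}+b_u\otimes y(\mu_{tu})\otimes\dot c_{tu}\big)=0\qquad(t=0,1).\tag{2}$$

In the auxiliary lemmas we drop the anchor. The rescalings $\dot b_u=\epsilon_ub_u$, $\dot c_u=-\epsilon_uc_u$, $\dot\mu_u=0$ are then always null. A format is *regular* if at some $\theta$ there are no other null variations. Equivalently, the Jacobian is injective at a general anchored $\theta$.

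Set $r=(k-p)_+$, $h_t=(k-q_t)_+$ and $h=h_0+h_1$. Let $\kappa_v\in\mathbb C^r$ be the rows of a matrix whose columns are a basis of the linear relations among the $b_v$. Define $\kappa_{tv}\in\mathbb C^{h_t}$ likewise from the $c_{tv}$. General $b$'s and $c$'s correspond to general $\kappa$'s. For $z=(z',z'')\in\mathbb C^2$ put $[x,z]=xz'-z''$, so that $[x,y(\mu)]=x-\mu$.

Fix a smooth curve $E\subset\mathbb P^1\times\mathbb P^1$ of bidegree $(2,2)$, with affine coordinates $x=(x_0,x_1)$. It has genus one. The two projections give nonisomorphic line bundles $\mathcal L_0,\mathcal L_1$ of degree 2, whose sections are the affine functions of $x_0$ and of $x_1$. The sections of $\mathcal L=\mathcal L_0\otimes\mathcal L_1$ are the biaffine functions.

The points $\mu_u$ will be general either in $\mathbb C^2$ or in $E$. In both cases they have distinct coordinates, and no nonzero biaffine function vanishes at four of them. General members of an irreducible spanning family are independent until they fill the space. Hence the $w_u$ are independent if $k\le2(q_0+q_1)$, and the $b_u\otimes y(\mu_{tu})$ are independent if $k\le2p$.

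### Auxiliary Lemmas

**Lemma A.1 (One class at a time).** *For general $b$'s and $c$'s the following hold.*

1. *If $k<q_0+q_1$ and $\dot w_u\in W$, then $\dot\mu_u=0$ and $\dot c_u\in\mathbb Cc_u$.*
2. *If $r\ge1$, $k\ge3r+1$ and $\zeta_{tu}\in\Pi_t$ for both $t$, then $\dot\mu_u=0$ and $\dot b_u\in\mathbb Cb_u$.*
3. *Suppose $r=0$ or $k\ge3r+2$. If $b\ne0$ and $b\otimes y(\nu_t)\in\Pi_t$ for both $t$, then $\nu=\mu_v$ and $b\in\mathbb Cb_v$ for some $v$.*

*Proof.* For part 1, write $\dot w_u=\sum\epsilon_vw_v$ and apply $[\mu_{tu},\cdot]$ in arm $t$. This gives

$$\dot\mu_{tu}c_{tu}+\sum_{v\ne u}\epsilon_v(\mu_{tu}-\mu_{tv})c_{tv}=0\qquad(t=0,1).$$

It is a relation among $(c_{0u},0)$, $(0,c_{1u})$ and $k-1$ general vectors of $\mathbb C^{q_0+q_1}$. These are independent, so $\dot\mu_u=0$ and $\dot w_u=\epsilon_uw_u$.

In part 2, put $\nu=\mu_u$ and $\dot b_u=\sum\alpha_vb_v$. In part 3, put $b=\sum\alpha_vb_v$ and read $\dot\mu$ as zero. A tensor $\sum b_v\otimes z_v$ lies in $\Pi_t$ exactly when $z_v-G\kappa_v\in\mathbb Cy(\mu_{tv})$ for all $v$ and some linear $G:\mathbb C^r\to\mathbb C^2$. Applying $[\mu_{tv},\cdot]$, we obtain affine $\mathbb C^r$-valued functions $f_t$ with

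$$\alpha_v(\mu_{tv}-\nu_t)-\mathbf 1\{v=u\}\dot\mu_{tu}=\kappa_v\cdot f_t(\mu_{tv}).\tag{3}$$

The biaffine function $F(x)=(x_1-\nu_1)f_0(x_0)-(x_0-\nu_0)f_1(x_1)$ therefore satisfies $F(\nu)=0$ and $\kappa_v\cdot F(\mu_v)=0$ for all $v$.

A nonzero $F$ vanishes at $j\le3$ of the $\mu_v$ and imposes $k-j$ independent conditions on the $\kappa_v$. For $j\ge1$, such $F$ form a family of projective dimension $(4-j)r-1<k-j$. The case $j=0$ arises only in part 3. There the $F$ having some zero $\nu$ form a family of projective dimension at most $3r+1<k$. So general $\kappa_v$ force $F=0$.

It follows that $f_t=(x_t-\nu_t)a$ for a single vector $a$. Replacing $\alpha_v$ by $\alpha_v-\kappa_v\cdot a$ makes the right side of (3) zero. Then $\dot\mu_u=0$, and $\alpha_v=0$ unless $\mu_v=\nu$. ∎

We use three standard facts about bundles on $E$ (Atiyah, 1957; Tu, 1993; Le Potier, 1997). Write $\hom=\dim\operatorname{Hom}$ and $\chi(\mathcal U,\mathcal V)=\operatorname{rk}\mathcal U\deg\mathcal V-\operatorname{rk}\mathcal V\deg\mathcal U$.

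- **(F1)** $\operatorname{Ext}^1(\mathcal U,\mathcal V)=\operatorname{Hom}(\mathcal V,\mathcal U)^*$, and $\hom(\mathcal U,\mathcal V)-\hom(\mathcal V,\mathcal U)=\chi(\mathcal U,\mathcal V)$.
- **(F2)** Bundles of given rank and degree form a smooth irreducible stack whose general member is semistable. Consequently, if one of $\mathcal U,\mathcal V$ is semistable and the other is general, then $\hom(\mathcal U,\mathcal V)=\chi(\mathcal U,\mathcal V)_+$. For equal slopes this holds because a general degree-zero twist separates the stable factors.
- **(F3)** Let $\mathcal S$ be a subsheaf of a fixed bundle $\mathcal V$. If $\operatorname{Hom}(\mathcal V,\mathcal S)=0$, a general deformation of $\mathcal S$ inside $\mathcal V$ is a general bundle. If $\mathcal V/\mathcal S$ is a bundle and $\operatorname{Hom}(\mathcal V/\mathcal S,\mathcal V)=0$, a general deformation has a general quotient. Indeed, by (F1) either hypothesis makes the Quot scheme smooth and the corresponding Kodaira–Spencer map surjective.

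From now on $\mathcal F$ is a bundle of rank $n$, and $\mathcal M$ is a sum of $m\le k$ line bundles, each of degree $e$. Choose distinct points $\mu_1,\dots,\mu_k\in E$, nonzero vectors $\lambda_u\in\mathcal F_{\mu_u}$ and nonzero covectors $\phi_u$ on $\mathcal M_{\mu_u}$. Consider the maps $\xi:\mathcal F\to\mathcal M$ with

$$\xi(\mu_u)\lambda_u=0,\qquad\phi_u\,\xi(\mu_u)=0\qquad(u=1,\dots,k).\tag{4}$$

The pair $(\mathcal F,\mathcal M)$ has the *vanishing property* if (4) forces $\xi=0$ for some choice of these data, and hence for a general choice.

Put $D=\sum_u\mu_u$, a divisor on $E$. The second condition in (4) says that $\xi$ maps into the subsheaf $\mathcal M^-\subset\mathcal M$ cut out by the $\phi_u$, which has degree $me-k$. Endomorphisms of $\mathcal M$ are constant block matrices, so general $\phi_u$ give $\operatorname{Hom}(\mathcal M,\mathcal M^-)=0$. By (F3), $\mathcal M^-$ is a general bundle for general $(\mu_u,\phi_u)$.

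**Lemma A.2 (Null vectors along a line subbundle).** *Let $\mathcal F=\bigoplus_{j=1}^n\mathcal F_j$ be a sum of $n\ge2$ line bundles. Put $N_j=k-e+\deg\mathcal F_j$, $N=\min_jN_j$ and $\sigma_j=\sum_{i\ne j}\hom(\mathcal F_i,\mathcal F_j)$. Suppose that $N\ge2$, and that $\sigma_j\le N$ and $\sigma_j<N_j$ for all $j$. If $\chi(\mathcal F,\mathcal M)\le k(n+m-1)$, the vanishing property holds.*

*Proof.* Take a line bundle $\mathcal S$ of degree $e-k$ and a general map $s=(s_j):\mathcal S\to\mathcal F$. Each $s_j$ is a section of a line bundle of degree $N_j\ge2$, so $s$ vanishes nowhere.

We claim that no nonzero map $\mathcal F\to\mathcal F_j$ kills $s$. The components $(s_i)_{i\neq j}$ can take arbitrary values at $N$ general points. Killing a general vector at a general point is a nontrivial condition on any nonzero space of maps. Since $\sigma_j\le N$, composition with $(s_i)_{i\ne j}$ is injective on $\bigoplus_{i\ne j}\operatorname{Hom}(\mathcal F_i,\mathcal F_j)$. Its image has dimension $\sigma_j<N_j$, so it does not contain the general section $s_j$. This proves the claim.

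Thus $\operatorname{Hom}(\mathcal F/\mathcal S,\mathcal F)=0$. Fix general $(\mu_u,\phi_u)$, so that $\mathcal M^-$ is semistable. By (F3) we may deform $\mathcal S\subset\mathcal F$ so that $\mathcal G=\mathcal F/\mathcal S$ is general. Then $\mathcal S$ is a general line bundle of its degree.

Let $\lambda_u$ span $\mathcal S_{\mu_u}$. A solution of (4) restricts to a map $\mathcal S(D)\to\mathcal M$. This map is zero, because $\mathcal S(D)$ is general of degree $e$. Hence $\xi$ factors through a map $\mathcal G\to\mathcal M^-$. Finally,

$$\chi(\mathcal G,\mathcal M^-)=(n-1)(me-k)-m(\deg\mathcal F-e+k)=\chi(\mathcal F,\mathcal M)-k(n+m-1)\le0,$$

so $\xi=0$ by (F2). ∎

**Lemma A.3 (Few candidate maps).** *Let $\mathcal F$ be a sum of line bundles $\mathcal F_j$ with $\deg\mathcal F_j\ge e-k$. If $\sum_j\big(m(e-\deg\mathcal F_j)-k\big)_+\le k$, the vanishing property holds.*

*Proof.* Take general data. By (F2), the displayed sum is $\hom(\mathcal F,\mathcal M^-)$. Impose the $k$ conditions $\xi(\mu_u)\lambda_u=0$ on this space in turn. If a nonzero solution survives, then some step $u$ does not lower the dimension. Since $\lambda_u$ is general, every map present at that step vanishes at $\mu_u$.

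So all solutions of (4) vanish at that $\mu_u$. The data range over an irreducible variety that is symmetric in the labels, so the same holds for every $u$. The solutions then lie in $\operatorname{Hom}(\mathcal F,\mathcal M(-D))$. This space is zero, because $D$ is general and $\deg\mathcal F_j\ge e-k$. ∎

We now connect (4) with the Jacobian. Let $\mathcal T$ be the bundle with fibers $(\mathbb C^2\otimes\mathbb C^2)/\mathbb C\,y(x_0)\otimes y(x_1)$. It has rank 3 and degree 4, and we use only its constant sections. There are two reductions, one for each proxy.

| Side | $\mathcal Q$ | $\mathcal M$ | $n$ | $m$ | $e$ |
|---|---|---|---|---|---|
| $Z$ | $\mathcal L_1^{\oplus h_0}\oplus\mathcal L_0^{\oplus h_1}$ | $\mathcal L^{\oplus r}$ | $k-h$ | $r$ | 4 |
| $X$ | $\mathcal T^{\oplus r}$ | $\mathcal L_1^{\oplus h_0}\oplus\mathcal L_0^{\oplus h_1}$ | $k-3r$ | $h$ | 2 |

**Lemma A.4 (Reduction to interpolation).** *Let $r,h\ge1$, $k>3r$ and $k>h$. Suppose that, on either side, some surjection $\mathcal O^k\to\mathcal Q$ has a kernel $\mathcal F$ for which $(\mathcal F,\mathcal M)$ has the vanishing property. Then the format is regular.*

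*Proof.* Since $\operatorname{Hom}(\mathcal Q,\mathcal O)=0$, the fibers of $\mathcal F$ span $\mathbb C^k$. General $\lambda_1,\dots,\lambda_k$ are therefore a basis, which we take as the standard basis. The $v$-th generating section of $\mathcal Q$ then vanishes at $\mu_v$. On the two sides it has, respectively, the form

$$\big((x_1-\mu_{1v})\kappa_{0v},\ (x_0-\mu_{0v})\kappa_{1v}\big),\qquad \kappa_v\otimes y(\mu_{0v})\otimes y(\mu_{1v}).\tag{5}$$

Write $\phi_u=\kappa_u$ on the $Z$-side and $\phi_u=(\kappa_{0u},-\kappa_{1u})$ on the $X$-side.

We have found one choice of the $\mu$'s and $\kappa$'s for which the sections (5) generate $\mathcal Q$ and (4) forces $\xi=0$. Both properties are open. They therefore hold for a general $\theta$ with all $\mu_u\in E$, with $\mathcal F$ now the kernel of (5). Fix such a $\theta$ and a null variation. Here $p,q_0,q_1\le k$, so the $b_v$ and the $c_{tv}$ span their spaces.

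*The $Z$-side.* For $s\in\mathcal F_x$ and $\omega=\big(\sum_vz_{0v}\otimes c_{0v},\ \sum_vz_{1v}\otimes c_{1v}\big)$, set

$$\ell_s(\omega)=\sum_vs_vP_v(x),\qquad P_v(x)=(x_1-\mu_{1v})[x_0,z_{0v}]-(x_0-\mu_{0v})[x_1,z_{1v}].$$

The $z_{tv}$ are determined up to adding $G_t\kappa_{tv}$ with $G_t$ linear. By (5), this does not change $\ell_s(\omega)$. Also $\ell_s(w_v)=0$.

Conversely, suppose that $\ell_s(\omega)=0$ for all $x$ and $s$. Then $(P_v):\mathcal O^k\to\mathcal L$ factors through $\mathcal Q$. Maps $\mathcal Q\to\mathcal L$ correspond exactly to pairs $(G_0,G_1)$, so we may arrange that every $P_v$ is zero. This forces $z_{tv}=\epsilon_vy(\mu_{tv})$, with the same $\epsilon_v$ in both arms. Hence the common kernel of the $\ell_s$ is $W$.

By (1), $\sum_u\ell_s(\dot w_u)b_u=0$. So $\ell_s(\dot w_u)=\kappa_u\cdot\xi(s)$ for a bundle map $\xi:\mathcal F\to\mathcal M$. At $x=\mu_u$ the formula gives $\ell_{\lambda_u}=0$, and it gives $\ell_s(\dot w_u)=0$ for every $s$. These are the conditions (4).

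Thus $\xi=0$, and every $\dot w_u$ lies in $W$. By Lemma A.1(1) we can subtract rescalings to make all $\dot\mu_u$ and $\dot c_u$ zero. Independence of the $w_u$ then gives $\dot b_u=0$.

*The $X$-side.* Here $s\in\mathcal F_x$ means that $\sum_vs_vP(\mu_v)\kappa_v=0$ for every biaffine $P$ with $P(x)=0$. For $\zeta=\sum_vb_v\otimes z_v$, set

$$\ell_{t,s}(\zeta)=\sum_vs_v\,(x_{1-t}-\mu_{1-t,v})\,[\mu_{tv},z_v].$$

Adding $G\kappa_v$ to $z_v$ leaves this unchanged, so it is well defined. It vanishes on $\Pi_t$.

For the converse take $t=0$, the other arm being symmetric. A map $\mathcal T\to\mathcal L_1$ is a function $P(x_1;\nu_0,\nu_1)$, affine in each variable, with $P(x_1;x_0,x_1)=0$ on $E$. No curve of bidegree $(1,2)$ contains $E$, so this holds identically. Hence $P=(x_1-\nu_1)[\nu_0,z]$ for some $z\in\mathbb C^2$. If all $\ell_{0,s}(\zeta)$ vanish, the corresponding map $\mathcal O^k\to\mathcal L_1$ factors through $\mathcal Q$. Then $[\mu_{0v},z_v-G\kappa_v]=0$ for some $G$ and all $v$, so $\zeta\in\Pi_0$.

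By (2), $\ell_{t,s}(\zeta_{tu})=\kappa_{tu}\cdot\xi_t(s)$ for a bundle map $\xi=(\xi_0,\xi_1):\mathcal F\to\mathcal M$. At $x=\mu_u$ we have $\ell_{t,\lambda_u}=0$. Writing $\dot b_u=\sum\alpha_vb_v$, we also have at that point

$$\ell_{t,s}(\zeta_{tu})=-\sum_vs_v\alpha_v(\mu_{0u}-\mu_{0v})(\mu_{1u}-\mu_{1v}),$$

which does not depend on $t$. So (4) holds.

Thus $\xi=0$, and every $\zeta_{tu}$ lies in $\Pi_t$. By Lemma A.1(2) we can subtract rescalings to make all $\dot\mu_u$ and $\dot b_u$ zero. Independence of the $b_u\otimes y(\mu_{tu})$ then gives $\dot c_u=0$. ∎

**Lemma A.5 (Regular formats).** *Suppose that $h\ne1$, $k<q_0+q_1$, $2k<3p$ and $k(p+q_0+q_1+1)\le2p(q_0+q_1)$. Then the format is regular.*

*Proof.* If $r=0$, then (1) gives $\dot w_u\in W$. If $h=0$, then (2) gives $\zeta_{tu}\in\Pi_t$. In both cases Lemma A.1 finishes the proof as above.

Now let $r\ge1$ and $h\ge2$. The hypotheses become $k>h$, $k>3r$ and

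$$S:=(k-h)(k-2r)-k(r+1)=k(k-3r-1)-h(k-2r)\ge0 .$$

We have $\deg\mathcal F=-2h$ on the $Z$-side and $\deg\mathcal F=-4r$ on the $X$-side. On both sides, substitution gives

$$k(n+m-1)-\chi(\mathcal F,\mathcal M)=S.$$

We construct the surjection required by Lemma A.4 in three cases.

*Case 1: $k\ge4r$ and $k\ge2h$.* Use the $X$-side. Generate each copy of $\mathcal T$ by its four constant sections, and add $k-4r$ zero sections. Then $\mathcal F=\mathcal F'\oplus\mathcal O^{k-4r}$ with $\mathcal F'=(\mathcal L^{-1})^{\oplus r}$. Since $\deg\mathcal M^-=2h-k\le0$, (F2) shows that $\xi$ kills the trivial summands. It therefore suffices to treat $\mathcal F'$.

Put $\alpha=k-4r$ and $\beta=k-2h$. Then

$$S':=k(r+h-1)-\chi(\mathcal F',\mathcal M)=\alpha h+\beta r-k=S-\alpha\beta .$$

We check that $S'\ge0$. This is clear if $\alpha=0$. If $\alpha\ge2$, then $\alpha h+\beta r\ge2h+\beta=k$. If $\alpha=1$, then $\beta$ is odd, and there are three possibilities:

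- $\beta=1$ would give $S=-r<0$, so it does not occur.
- $\beta=3$ gives $h=2r-1$. Hence $r\ge2$ and $S'=r-2\ge0$.
- $\beta\ge5$ gives $S'\ge h+r-1$.

If $r\ge2$, Lemma A.2 applies to $\mathcal F'$, with $\sigma_j=r-1$ and $N_j=k-6\ge r$. If $r=1$, then $S'\ge0$ means $k\ge6$. The solutions of (4) then lie in $\operatorname{Hom}(\mathcal L^{-1},\mathcal M(-D))$, which is zero for general $D$.

*A construction for the other two cases.* Put $f=6-e$. The bundle $\mathcal Q$ is a sum of globally generated pieces of rank $f-1$ and degree $f$. There are $h$ pieces on the $Z$-side and $r$ on the $X$-side. Write their number as $an+b$ with $0\le b<n$, so that

$$k=n+(f-1)(an+b).$$

Divide the pieces into $n-b$ groups of size $a$ and $b$ groups of size $a+1$. On a curve, a globally generated bundle of rank $\rho$ is generated by $\rho+1$ general members of any generating space of sections. Generating each group this way uses $k$ sections in all. The kernel $\mathcal F$ is a sum of $n-b$ line bundles of degree $-fa$ and $b$ line bundles of degree $-f(a+1)$.

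When $a\ge1$, each of the following conditions gives the vanishing property.

**(i)** $n\ge3$ and $a\big((f-1)n-f\big)\ge5$.

The second inequality is equivalent to $n-1+(f-1)b\le k-6-fa$. The left side is at least 2 and bounds every $\sigma_j$, and the right side is at most $N$. The summands of degree $-fa$ have $N_j=k-6-fa+f>\sigma_j$. The others have $\sigma_j\le b-1<N$. So Lemma A.2 applies.

**(ii)** $m\le2$ and every summand has degree at least $e-k$.

If all the numbers $m(e-\deg\mathcal F_j)-k$ are nonnegative, their sum is $k(m-1)-S\le k$. Otherwise at most $b$ of them are positive, and each is at most $2f-1$. Their positive parts then sum to at most $(2f-1)b\le k$. So Lemma A.3 applies.

*Case 2: $k<4r$.* Use the $X$-side. Then $f=4$ and $n=k-3r<r$, so $a\ge1$. From $S\ge0$ we get $k(n-1)\ge h(k-2r)>hk/3$. If $h\ge3$, then $n\ge3$ and (i) holds. If $h=2$, then $r>n\ge2$. Hence $k\ge3r+2\ge4\lceil r/n\rceil+2$, and (ii) holds.

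*Case 3: $k<2h$.* Use the $Z$-side. Then $f=2$ and $n=k-h<h$, so $a\ge1$. The inequality $S\ge0$ reads $n(k-2r)\ge k(r+1)$, so $n\ge r+2$.

Let $r\ge3$. If $n\ge7$, then (i) holds. If $n\in\{5,6\}$, then $n(k-6)\ge4k$ gives $k\ge3n$. Hence $a\ge2$, and (i) holds again.

Let $r\le2$. Condition (ii) requires $h+n\ge2\lceil h/n\rceil+4$, which is true whenever $n\ge3$ and $h\ge5$. Since $h>n\ge3$, only $(k,r,h)=(7,1,4)$ remains.

In that format $\mathcal Q=\mathcal L_1^{\oplus2}\oplus\mathcal L_0^{\oplus2}$, and $\mathcal M^-=\mathcal N^{-1}$ for a line bundle $\mathcal N$ of degree 3. The evaluation map $\mathcal O^8\to\mathcal Q$ has kernel $\mathcal Q^\vee$, and every map $\mathcal Q^\vee\to\mathcal O$ extends to a linear form on $\mathbb C^8$. Choose the sum of the two evaluation maps $H^0(\mathcal L_t)\otimes\mathcal L_t^{-1}\to\mathcal O$. It is surjective. So the kernel $\mathbb C^7$ of the linear form still generates $\mathcal Q$, with $\mathcal F=\ker(\mathcal Q^\vee\to\mathcal O)$.

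The image of $H^0(\mathcal Q^\vee\otimes\mathcal N)\to H^0(\mathcal N)\cong\mathbb C^3$ is the sum of two pencils. Their base points differ because $\mathcal L_0\not\cong\mathcal L_1$, so the map is onto. Also $H^1(\mathcal Q^\vee\otimes\mathcal N)=0$. Hence $H^1(\mathcal F\otimes\mathcal N)=0$, and (F1) gives $\operatorname{Hom}(\mathcal F,\mathcal M^-)=0$. ∎

From here on the anchor is restored, and $q=d_z$.

### A. Proof of Theorem 4.1

We first find a nonzero null variation at a general $\theta$. Since $k>K$, one of three situations occurs.

- If $k\ge2q$, the equation $\dot w_1+\sum_{u\ge2}\alpha_uw_u=0$ has $2q+k+1>4q$ unknowns $(\dot\mu_1,\dot c_1,\alpha)$. Take a nonzero solution. Set $\dot b_1=0$, and for $u\ge2$ set $\dot b_u=\alpha_u(b_1-b_u)$, $\dot c_u=\alpha_uc_u$ and $\dot\mu_u=0$. This satisfies (1).
- If $2k\ge3p$, the requirements $\zeta_{t1}\in\Pi_t$ impose $2(2p-k)_+\le p$ conditions on the $p+1$ unknowns $(\dot b_1,\dot\mu_1)$. A nonzero solution, together with suitable $\dot c_{tu}$, satisfies (2).
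- If $k(p+2q+1)>4pq$, the Jacobian has more columns than rows.

In every case we can take $(\dot\mu,\dot c)\ne0$. For $k\ge2q$ this holds by the first construction. For $k<2q$ it follows from the independence of the $w_u$.

Let $\mathcal I$ be the vector space of rational functions whose differentials kill all null variations at a general $\theta$. It contains the entries of $\Phi$. It is preserved by every birational change of $\theta$ that transforms $\Phi$ by an invertible linear map. Two such changes are available within each arm: an invertible linear map applied to all $c_{tu}$, and

$$(\mu_{tu},c_{tu})\mapsto\big((\mu_{tu}-z)^{-1},\ (\mu_{tu}-z)c_{tu}\big)\quad\text{for fixed }z.$$

Suppose that the ATE lies in $\mathcal I$. Removing the observed terms $\sum_u\pi_{tu}\mu_{tu}$ leaves $\sum_u\pi_{0u}\mu_{1u}-\sum_u\pi_{1u}\mu_{0u}\in\mathcal I$. Scaling the $c_{0u}$ separates the two sums. The changes above then show that every coordinate of $\sum_uc_{0u}/(\mu_{1u}-z)$ lies in $\mathcal I$.

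Hence, at a general $\theta$, every null variation satisfies

$$\sum_u\left(\frac{\dot c_{0u}}{\mu_{1u}-z}-\frac{\dot\mu_{1u}\,c_{0u}}{(\mu_{1u}-z)^2}\right)=0\qquad(z=1,\dots,2k).$$

The numerator has degree below $2k$ in $z$, so the expression vanishes identically. Uniqueness of partial fractions gives $\dot c_{0u}=0$ and $\dot\mu_{1u}=0$. Exchanging the arms gives $(\dot\mu,\dot c)=0$, a contradiction.

So appending the gradient of the ATE raises the generic rank of the Jacobian. At almost every real $\theta$ both matrices attain their generic ranks. By the constant rank theorem, the fiber of $\Phi$ through $\theta$ is locally a manifold on which the ATE has nonzero differential. This gives the curve. The sum $\sum\pi_{tu}$ is constant along it, because $\Phi$ determines that sum.

In the categorical model, all parameters near a strictly positive $\theta$ are valid. Draw $(U,T,Z)$ according to the $c_{tu}$, and then draw $X$, $Y^{(0)}$ and $Y^{(1)}$ independently given $U$. These models satisfy Assumption 1, and those on the curve share one observed law. ∎

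### B. Proof of Theorem 5.1

With $q_0=q_1=q$, the number $h$ is even, and $k\le K$ is equivalent to the three inequalities of Lemma A.5. So the Jacobian is generically injective. The closure $V$ of the image of $\Phi$ then has the same dimension as the parameter space.

A proper algebraic subset of parameters therefore has an image of smaller dimension than $V$. Consequently, *the whole fiber through a general $\theta$ avoids any given proper algebraic subset.* In particular, the Jacobian is injective at every point of that fiber, so the fiber is finite. ∎

### C. Proof of Theorem 5.2 and Corollary 5.3

Let $\theta$ be general and let $\Phi(\theta')=\Phi(\theta)$. By the preceding proof, $\theta'$ is general too, and $\Phi(\theta)$ is a smooth point of $V$. We show that $\theta$ and $\theta'$ have the same spaces $\Pi_t$.

If $q\ge k$, the $c_{tu}$ are independent. Then $\Pi_t$ is spanned by the slices of the observed tensor $\sum_ub_u\otimes y(\mu_{tu})\otimes c_{tu}$.

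If $q<k$, delete the last coordinate of the $c_{tu}$ in one arm $t$. The resulting format has $h\ge3$, and $k\le K^-$ makes it regular by Lemma A.5. Let $\mathbf e_q$ be the last coordinate vector. Suppose that a variation changes $\Phi$ by $\zeta\otimes\mathbf e_q$ in arm $t$ and by zero in the other arm. It is null in the smaller format, so only the deleted coordinates vary. Hence $\zeta\in\Pi_t$, and every element of $\Pi_t$ arises in this way. Thus the image of the Jacobian determines $\Pi_t$. At both $\theta$ and $\theta'$, that image is the tangent space of $V$ at $\Phi(\theta)$.

Since $2k\le3p-2$, Lemma A.1(3) applies. Together with the anchor, it shows that each $(b'_u,\mu'_u)$ equals some $(b_v,\mu_v)$. The former are distinct, so the two lists agree after relabeling. Independence of the $b_u\otimes y(\mu_{tu})$ then gives $c'_{tu}=c_{tu}$.

Next let $k\le K-1$. The first two inequalities in $k\le K^-$ are immediate. For the third, use the identities

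$$2p(2q-1)-k(p+2q)=\big[4pq-(k+1)(p+2q+1)\big]+(2q+k+1-p),$$

$$2p(2q-1)-k(p+2q)=k(2q-2-k)+(p-k)(4q-2-k).$$

The first is nonnegative if $p\le k$, and the second if $p\ge k$.

For the corollary, let $d_x=d_z=d\ge2$. Then $K^-=(4d-2)/3$, while $3K\le12d^2/(3d+1)<4d-1$. So every integer $k$ is covered by Theorem 5.2 or by Theorem 4.1. ∎

### D. Proof of Theorem 6.1

Let $\operatorname{dist}(\theta',\theta)$ be the distance from $\theta'$ to the nearest relabeling of $\theta$. Injectivity of the Jacobian gives

$$\|\Phi(\theta')-\Phi(\theta)\|\ge c\operatorname{dist}(\theta',\theta)$$

near each relabeling, for some $c>0$. By Theorem 5.2 and compactness, the same bound holds on the whole compact set after decreasing $c$.

The definition of $\widehat\theta$ gives $\|\Phi(\widehat\theta)-\Phi(\theta)\|\le2\|\widehat\Phi-\Phi(\theta)\|$. Hoeffding's inequality and a union bound over the $4d_xd_z$ entries of $\widehat\Phi$ complete the proof. ∎
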